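\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RQ}{R_{\mathrm{Q}}}
\newcommand{\RH}{R_{\mathrm{H}}}

\title{Subset--sum coding below the entropy:\\
rate and distortion in the ambiguous phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary memoryless source with bias $p\le 1/2$ can be compressed almost
losslessly by one subset sum, at any rate above its entropy $h(p)$. We ask how
accurately the source can be reconstructed below this threshold, when the
integer weights are chosen in the best possible way. For quadratic distortion
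we determine the rate--distortion function for every $p$: it is the
time--sharing line $h(p)[1-D/(p(1-p))]$. The converse is an entropy inequality
for weighted sums of independent bits, valid in every abelian group. For
Hamming distortion the answer depends on the bias. Time sharing is exactly
optimal when $p\le 1/7$. When $p$ is sufficiently close to $1/2$, it is beaten
at every intermediate distortion, so that subset sums outperform all binary
linear encoders. For $p=1/2$, the least rate that recovers a fraction
$(1+\rho)/2$ of the bits is $(\pi/2+o(1))\rho^2\ln(1/\rho)$ nats as
$\rho\to0$, which is above the Shannon limit by a logarithmic factor.
\end{abstract}

\section{Introduction}

We study the {\it subset--sum code} as a lossy compression scheme. A source
emits a vector $\bsigma\in\{-1,+1\}^N$ of independent symbols, with
$\Pr\{\sigma_i=+1\}=p$, $0<p\le 1/2$, and $q=1-p$. Given weights
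$a_1,\ldots,a_N\in\{1,\ldots,L\}$, the encoder transmits the two integers
\[
E(\bsigma)=\sum_{i=1}^N a_i\sigma_i,\qquad M(\bsigma)=\sum_{i=1}^N\sigma_i .
\]
If $L=e^{NR}$, this takes $NR+O(\ln N)$ nats. The scheme is due to Sasamoto
\cite{Sasamoto}, who built on the statistical mechanics of the subset sum
problem \cite{STN}. Merhav \cite{Merhav} analyzed the number $\Omega$ of vectors
that share the values of $E$ and $M$ with the source vector, when the weights are
drawn at random. The outcome is a phase transition at the entropy
$h(p)=-p\ln p-q\ln q$. For $R>h(p)$ the solution is unique with high
probability, and for $R<h(p)$ decoding is ambiguous.

These works stop once ambiguity has been established. An ambiguous message may
nevertheless be useful, because the solutions might all resemble the source
vector. This suggests the following question, which does not seem to have been
raised: {\it for $R<h(p)$, how small a distortion can be obtained by a good
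choice of the weights?}

One option is {\it time sharing}: describe a fraction $R/h(p)$ of the symbols
losslessly and ignore the others. For encoders that are linear over
$\mathbb{F}_2$, Massey \cite{Massey} asked whether time sharing is optimal under
Hamming distortion. Ancheta \cite{Ancheta} proved this for $p=1/2$, and Wu
\cite{Wu} recently proved it for all $p$. Wu's theorem is the closest earlier
result. Its proof bounds the entropy of the source on each individual coset by a
constant times the Hamming loss on that coset. No such bound holds for subset
sums: the vectors with exactly one $+1$ form a solution set with entropy $\ln N$
and loss one. We shall see that even the averaged bound fails when $p$ is near
$1/2$.

To state the results, put $x_i=(1+\sigma_i)/2$ and let $\av{\cdot}$ denote
expectation over the source. The weights are deterministic. A decoder maps
$(E,M)$ to estimates $\hat x_1,\ldots,\hat x_N$, and its distortion is
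$N^{-1}\sum_i\av{(x_i-\hat x_i)^2}$. We speak of {\it quadratic} distortion if the
estimates are real, and of {\it Hamming} distortion if they are confined to
$\{0,1\}$. In these two cases, let $\RQ(D)$ and $\RH(D)$ be the infimum of
$\limsup_N N^{-1}\ln L$ over all sequences of weights and decoders whose
distortion has limit superior at most $D$.

Our converses concern the entropy of a general sum
\begin{equation}\label{S}
S=\sum_{i=1}^N b_ix_i ,
\end{equation}
where the $b_i$ are fixed elements of an arbitrary abelian group. The message
$(E,M)$ is equivalent to the sum with $b_i=(a_i,1)\in\mathbb{Z}^2$, for which
\begin{equation}\label{count}
H(S)\le\ln[(NL+1)(N+1)].
\end{equation}
Let $\gamma_i=\Var\av{x_i|S}/(pq)$ be the fraction of the variance of $x_i$ that
is explained by $S$.

\begin{theorem}\label{t1}
For every $0<p\le1/2$ there is $\kappa=\kappa(p)>0$ such that every sum
\eqref{S} satisfies
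\begin{equation}\label{main}
H(S)\ge h(p)\sum_{i=1}^N\left[\gamma_i+\kappa\gamma_i(1-\gamma_i)\right].
\end{equation}
The quadratic rate--distortion function of subset--sum coding is
\[
\RQ(D)=h(p)\left(1-\frac{D}{pq}\right),\qquad 0\le D\le pq .
\]
\end{theorem}

\begin{theorem}\label{t2}
For $0<p\le 1/2$ and $0\le D\le p$,
\begin{equation}\label{sandwich}
h(p)\left(1-\frac Dp\right)\left(1-\frac Dq\right)\le\RH(D)\le
h(p)\left(1-\frac Dp\right).
\end{equation}
If $p\le1/7$, the right inequality is an equality for all these $D$. There is
$p_0<1/2$ such that, if $p_0<p\le1/2$, it is strict for all $0<D<p$.
\end{theorem}

\begin{theorem}\label{t3}
For $p=1/2$, as $\rho\downarrow0$,
\[
\RH\left(\frac{1-\rho}{2}\right)=\left(\frac\pi2+o(1)\right)\rho^2\ln\frac1\rho .
\]
\end{theorem}

The lower bounds in Theorems \ref{t2} and \ref{t3} are also proved for $H(S)/N$
in every abelian group. Thus the Ancheta--Wu theorem extends to all additive
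encoders when $p\le1/7$, and does not extend when $p$ is near $1/2$. At low rates
and $p=1/2$ there are three distinct behaviors: binary linear encoders need
$\rho\ln2$ nats per symbol, subset sums need about $(\pi/2)\rho^2\ln(1/\rho)$,
and unrestricted encoders need about $\rho^2/2$ \cite{CT}. For parity checks,
Wu's theorem and the inequality $\min\{y,1-y\}\le2y(1-y)$ bound $H(\bx|S)$ by
$2h(p)/p$ times the total mean square error. Theorem \ref{t1} gives the sharp
constant $h(p)/(pq)$, which is smaller for every $p<1/2$. We do not determine
the whole function $\RH$ when $p>1/7$.

Our method is to remove summands from $S$, and to compare the resulting loss of
entropy with the improvement in the estimates of the remaining bits. It is in
the spirit of the combination of area theorems with functional inequalities
that was developed for Reed--Muller codes \cite{Kudekar,RP}, although no symmetry
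of the code is available here. Theorems \ref{t1} and \ref{t2} use the logarithmic
Sobolev inequality in the manner of Falik and Samorodnitsky \cite{FS}. Theorem
\ref{t3} uses the variance--drop argument known from the study of Fisher
information and of Pitman estimators \cite{ABBN,MB,KYBM}.

\section{Subset--Sum Coding with Quadratic Distortion}\label{sq}

We first describe a family of codes that provides all the upper bounds of this
paper. Let $K_n$ be a binomial $(n,p)$ random variable. Choose $\theta_n\ge0$,
finitely many of them nonzero, with $\sum_n\theta_n\le1$. Form
$\lfloor\theta_nN/n\rfloor$ disjoint blocks of size $n$, for each $n$. We claim
that any rate above
\begin{equation}\label{blockrate}
R_0=\sum_n\theta_n\frac{H(K_n)}{n}
\end{equation}
lets the decoder learn the number of ones in every block, with error
probability tending to zero.

Indeed, fix $\eta>0$. With probability tending to one, the vector of block counts
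lies in a typical set of size at most $e^{N(R_0+\eta)}$. Take
$L=\lceil e^{N(R_0+2\eta)}\rceil$. Give all the symbols of a block one common
weight, drawn uniformly from $\{1,\ldots,L\}$ and independently across blocks.
Give the remaining symbols weight $1$. The decoder searches for a typical vector
of counts, and a count in $\{0,\ldots,N\}$ for the remaining symbols, that
reproduce $\sum_ia_ix_i$. A candidate that is wrong in some block does so with
probability at most $1/L$. The average error probability is therefore at most
$o(1)+(N+1)e^{-N\eta}$, and some fixed weights do at least as well.

Time sharing is the case of blocks of size one. Estimating the remaining symbols
by $p$ gives rate $\theta_1h(p)$ and quadratic distortion $(1-\theta_1)pq$. This
is the direct part of Theorem \ref{t1}.

We turn to the converse. For a sum \eqref{S}, define
\[
y_i=\av{x_i|S},\qquad
v_i=\av{(x_i-y_i)^2}=\av{y_i(1-y_i)}=pq(1-\gamma_i).
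\]
For $j\ne i$, let $v_i^j$ be the minimum mean square error in estimating $x_i$
from the shorter sum $S^j=S-b_jx_j$. We use the constants
\[
G=\frac{h(p)}{pq},\qquad c=\frac{\ln(q/p)}{q-p}\quad(c=2\mbox{ if }p=1/2).
\]
Let $T_j$ denote averaging over $x_j$. For a real function $f$ of the bits, put
$\calE(f)=\sum_j\av{(f-T_jf)^2}$. We shall need the Efron--Stein inequality and
the logarithmic Sobolev inequality for biased bits (see \cite{DSC} and
\cite[Chapters 3--5]{BLM}):
\begin{align}
\av{f^2}-\av{f}^2&\le\calE(f),\label{ES}\\
\av{f^2\ln\frac{f^2}{\av{f^2}}}&\le c\,\calE(f).\label{LS}
\end{align}
If $f\ge0$ is not identically zero, apply Jensen's inequality to $\ln(1/f)$ under
the measure with density $f^2/\av{f^2}$. As in \cite{FS}, this turns \eqref{LS}
into
\begin{equation}\label{FSineq}
\av{f^2}\ln\frac{\av{f^2}}{\av{f}^2}\le c\,\calE(f).
\end{equation}

The first step is to show that a bit which is already well estimated gains a
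great deal, in relative terms, from the removal of other summands. For
$0<v\le pq$ define
\[
\delta(v)=\max\left\{1-\frac v{pq},\ \frac1c\ln\frac{pq}v\right\}.
\]

\begin{lemma}\label{drop}
We have $v_i^j\le v_i$ for all $j\ne i$. If $v_i>0$, then
\[
\Delta_i:=\sum_{j\ne i}(v_i-v_i^j)\ge v_i\,\delta(v_i).
\]
\end{lemma}

\begin{proof}
Regard $y_i$ as a function on the group, extended by zero outside the range of
$S$. Then
\[
T_jy_i=q\,y_i(S^j)+p\,y_i(S^j+b_j)
\]
is a function of $S^j$. This is where the additive form of the encoder is used.
Since $T_j$ is an orthogonal projection that fixes $x_i$,
\begin{equation}\label{proj}
v_i^j\le\av{(x_i-T_jy_i)^2}=v_i-\av{(y_i-T_jy_i)^2}.
\end{equation}
This proves the first assertion. Now let $f_1$ be the restriction of $1-y_i$ to
$x_i=1$, and let $f_0$ be the restriction of $y_i$ to $x_i=0$. Both are
nonnegative functions of the other $N-1$ bits. Summing \eqref{proj} over $j$
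gives
\[
\Delta_i\ge p\,\calE(f_1)+q\,\calE(f_0).
\]
Because $y_i$ is the posterior probability of $x_i=1$,
\[
p\av{f_1}=q\av{f_0}=\av{y_i(1-y_i)}=v_i .
\]
The numbers $w_1=p\av{f_1^2}$ and $w_0=q\av{f_0^2}$ add up to $v_i$. Hence
\eqref{ES} yields
\[
\Delta_i\ge w_1-\frac{v_i^2}{p}+w_0-\frac{v_i^2}{q}
=v_i\left(1-\frac{v_i}{pq}\right).
\]
Similarly, \eqref{FSineq} and the log--sum inequality yield
\begin{equation}\label{logsum}
c\Delta_i\ge w_1\ln\frac{w_1}{v_i^2/p}+w_0\ln\frac{w_0}{v_i^2/q}
\ge v_i\ln\frac{pq}{v_i}.
\end{equation}
\end{proof}

The second step converts this gain into a bound on the entropy of the whole
vector $\bx=(x_1,\ldots,x_N)$. For $0\le v\le pq$, let $\epsilon(v)\in[0,p]$
solve $\epsilon(1-\epsilon)=v$. Appendix A verifies three elementary facts:
\begin{equation}\label{facts}
H(x_i|S)\le h(\epsilon(v_i)),\qquad
h(\epsilon(v))\le v\left(G+\ln\frac{pq}{v}\right),\qquad G>c .
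\end{equation}

\begin{lemma}\label{compare}
Let $\lambda:[0,pq]\to[0,\infty)$ be nondecreasing, and suppose that
\begin{equation}\label{cond}
h(\epsilon(v))\le v\lambda(v)\,[1+\delta(v)],\qquad 0<v\le pq.
\end{equation}
Then every sum \eqref{S} satisfies $H(\bx|S)\le\sum_iv_i\lambda(v_i)$.
\end{lemma}

\begin{proof}
We use induction on $N$, starting from the empty sum. For each $j$, the chain
rule and the independence of the bits give
\[
H(\bx|S)=H(x_j|S)+H\big((x_i)_{i\ne j}\,\big|\,S^j\big)
\le H(x_j|S)+\sum_{i\ne j}v_i^j\lambda(v_i).
\]
Here we applied the induction hypothesis to $S^j$ and used
$\lambda(v_i^j)\le\lambda(v_i)$. Summing over $j$,
\[
NH(\bx|S)\le\sum_i\left\{H(x_i|S)+\lambda(v_i)\left[(N-1)v_i-\Delta_i\right]\right\}.
\]
By \eqref{facts}, \eqref{cond} and Lemma \ref{drop}, we have
$H(x_i|S)\le\lambda(v_i)(v_i+\Delta_i)$. This is also true if $v_i=0$, when both
sides vanish. Substituting it and dividing by $N$ completes the induction.
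\end{proof}

We can now prove Theorem \ref{t1}. Write $\gamma=1-v/(pq)$ and choose
\[
\kappa=\frac12\left(1-\frac cG\right)>0,\qquad \lambda(v)=G(1-\kappa\gamma).
\]
The function $\lambda$ is positive and increasing. Since
$\gamma\le\min\{1,\delta\}$, we have $\gamma(1+\delta)\le2\delta$, and so
\[
\lambda(v)(1+\delta)\ge G+G(1-2\kappa)\delta=G+c\delta\ge G+\ln\frac{pq}v .
\]
In view of \eqref{facts}, condition \eqref{cond} holds. Lemma \ref{compare} gives
\[
H(\bx|S)\le h(p)\sum_i(1-\gamma_i)(1-\kappa\gamma_i),
\]
which is \eqref{main}, because $H(S)=Nh(p)-H(\bx|S)$. Every decoder has
quadratic distortion at least $N^{-1}\sum_ipq(1-\gamma_i)$. Together with
\eqref{count}, this gives the lower bound on $\RQ(D)$ and completes the proof.

The inequality has two further consequences. First, along any sequence of codes
that attains $\RQ(D)$, the term with $\kappa$ forces
\[
\frac1N\sum_i\gamma_i(1-\gamma_i)\to0 .
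\]
Thus in every optimal code, all but $o(N)$ symbols are either almost determined
by the message or almost independent of it.

Second, the result describes the solutions of the subset sum equations. Given
$(E,M)$, the source vector is uniform over the $\Omega$ solutions, so
$H(\bx|S)=\av{\ln\Omega}$. If $\bsigma'$ is drawn uniformly from these solutions,
its mean Hamming distance $d_H$ from $\bsigma$ is $2\sum_iv_i$. For every choice
of the weights, therefore,
\[
\av{\ln\Omega}\le\frac{h(p)}{2pq}\av{d_H(\bsigma,\bsigma')}.
\]
A large solution set cannot, on the average, be clustered more tightly than this.
The constant is best possible, as equal weights show when $N\to\infty$.

The argument covers several variants of the scheme, the first two of which were
considered in \cite{Merhav} in the lossless setting.

\medskip\noindent
{\it 1. Several sums, and entropy coding.} A list of subset sums, each possibly
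reduced modulo an integer, is a single sum in a product group. Since
\eqref{main} bounds its entropy, neither this nor variable--rate coding of the
message improves on $\RQ(D)$.

\medskip\noindent
{\it 2. Side information at the decoder.} Let the source be symmetric, and let
the decoder observe $\tau_i=x_i\oplus z_i$, where the $z_i$ are independent
Bernoulli$(p)$ bits, independent of the source. Given the $\tau_i$, the message
is equivalent to $\sum_i(1-2\tau_i)b_iz_i$, and estimating $x_i$ is equivalent to
estimating $z_i$. Apply \eqref{main} conditionally and average. The rate is then
at least $h(p)[1-D/(pq)]$. Time sharing attains this value, with the typical set
above replaced by the conditionally typical set.

\medskip\noindent
{\it 3. Unequal biases.} If the bits are independent with arbitrary biases
$p_i\in(0,1)$, then
\begin{equation}\label{unequal}
H(S)\ge\sum_iH(x_i)\,\frac{\Var\av{x_i|S}}{\Var x_i}.
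\end{equation}
To see this, complement bits so that all $p_i\le1/2$, and let $G_i>c_i$ be the
constants belonging to $p_i$. Inequality \eqref{LS} holds with right side
$\sum_jc_j\av{(f-T_jf)^2}$, by tensorization. The derivation of \eqref{logsum},
together with \eqref{facts}, then gives
\[
H(x_i|S)\le G_iv_i+\sum_{j\ne i}G_j(v_i-v_i^j).
\]
By induction, $H(\bx|S)\le H(x_j|S)+\sum_{i\ne j}G_iv_i^j$. Multiplying by $G_j$
and summing over $j$,
\[
\Big(\sum_jG_j\Big)H(\bx|S)\le
\sum_iG_i\Big[H(x_i|S)+\sum_{j\ne i}G_jv_i^j\Big]
\le\Big(\sum_jG_j\Big)\sum_iG_iv_i .
\]
Hence $H(\bx|S)\le\sum_iG_iv_i$, which is \eqref{unequal}.

\section{Subset--Sum Coding with Hamming Distortion}\label{sh}

When the decoder must commit to a value of each bit, its least error probability
for bit $i$ is
\[
e_i=\av{\min\{y_i,1-y_i\}}\le p .
\]
Jensen's inequality gives $v_i\le e_i(1-e_i)$, that is, $\epsilon(v_i)\le e_i$.
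With $\bar e=N^{-1}\sum_ie_i$, a second application of Jensen's inequality and
\eqref{main} show that
\[
\frac{H(S)}N\ge h(p)\left(1-\frac{\bar e(1-\bar e)}{pq}\right)
=h(p)\left(1-\frac{\bar e}p\right)\left(1-\frac{\bar e}q\right).
\]
This proves the left inequality in \eqref{sandwich}. The right one is time
sharing, with the ignored bits estimated by zero.

\medskip\noindent
{\it Sparse sources.} Let $p\le1/7$ and put $\Lambda=h(p)/p$. Appendix B shows
that
\begin{equation}\label{sparse}
h(\epsilon(v))\le\Lambda\,\epsilon(v)\,[1+\delta(v)],\qquad 0<v\le pq .
\end{equation}
This is condition \eqref{cond} for the increasing function
$\lambda(v)=\Lambda/(1-\epsilon(v))$. Lemma \ref{compare} therefore gives
\[
H(\bx|S)\le\Lambda\sum_i\epsilon(v_i)\le\frac{h(p)}p\sum_ie_i .
\]
Equivalently, $H(S)/N\ge h(p)(1-\bar e/p)$. So time sharing is optimal for these
sources.

\medskip\noindent
{\it Nearly symmetric sources.} Suppose that the decoder learns the count in a
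block of size $n$, and estimates all the bits of the block by the majority value.
The distortion in that block is
\[
d_n=\frac1n\av{\min\{K_n,n-K_n\}}.
\]
For $p=1/2$ we have $d_n=(1-r_n)/2$, where
\begin{equation}\label{rn}
r_n=\frac{\av{|2K_n-n|}}{n}=2^{-(n-1)}\binom{n-1}{\lfloor (n-1)/2\rfloor}
=(1+o(1))\sqrt{\frac2{\pi n}} .
\end{equation}
Take $n=63$. A count costs at most $\ln64=6\ln2$ nats. Time sharing, at the same
distortion, costs $63\,r_{63}\ln2$ nats per block, and $63\,r_{63}>6.3$. Thus
\[
\frac{H(K_{63})}{63}<h(p)\left(1-\frac{d_{63}}p\right)
\]
at $p=1/2$, and by continuity for all $p$ in some interval $(p_0,1/2]$. For these
$p$ we have an achievable point strictly below the time--sharing line, with
$0<d_{63}<p$. By \eqref{blockrate}, blocks of size $63$ may be mixed in any
proportion with blocks of size one, or with ignored symbols. The resulting two
segments lie strictly below the line for all $0<D<p$. This completes the proof of
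Theorem \ref{t2}.

\medskip\noindent
{\it Low rates.} From now on $p=1/2$. For the direct part of Theorem \ref{t3}, use
blocks of the largest size $n$ with $r_n\ge\rho$. By \eqref{rn},
$n=(1+o(1))\,2/(\pi\rho^2)$. Since $H(K_n)=\frac12\ln n+O(1)$, the rate is
$(\pi/2+o(1))\rho^2\ln(1/\rho)$.

For the converse, we distribute the entropy of $S$ among the bits and bound the
share of each bit in terms of its advantage $\rho_i=1-2e_i$. For a set $A$ of
indices, write $Z_A=\sum_{l\in A}b_lx_l$. If $i\notin A$, put
\[
I_{i,A}=I(x_i;Z_A+b_ix_i)=H(Z_{A\cup\{i\}})-H(Z_A).
\]
Attach independent labels $t_l$, uniform on $[0,1]$, to the indices, and denote
averaging over the labels by an overline. Adding the summands in the order of
their labels, we obtain the telescoping identity
\begin{equation}\label{area}
H(S)=\sum_{i=1}^NJ_i,\qquad J_i=\int_0^1\overline{I_{i,A(t)}}\,dt,\qquad
A(t)=\{l\ne i:\ t_l<t\}.
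\end{equation}
Each $J_i$ is nonnegative. Fix an index $i$ with $\rho_i>0$, and for $A\not\ni i$
define
\[
\mu_A=\av{\sigma_i\,|\,Z_A+b_ix_i},\qquad \Gamma_A=\av{\mu_A^2}.
\]
We have $\Gamma_A>0$, since otherwise $Z_A+b_ix_i$, and hence $S$, would be
independent of $x_i$. Pinsker's inequality gives $I_{i,A}\ge\Gamma_A/2$.

The logarithm in Theorem \ref{t3} comes from the growth of $\Gamma_A$ as $A$ is
thinned. This is the variance--drop argument of \cite{ABBN,MB,KYBM}, which we
include in the form needed here.

\begin{lemma}\label{thin}
Let $B$ retain each element of $A$ independently with probability $s$. Then the
average of $\Gamma_B$ is at least $[1+s(\Gamma_A^{-1}-1)]^{-1}$.
\end{lemma}

\begin{proof}
The function $f=\mu_A/\Gamma_A$ satisfies $\av{f}=0$, $\av{f\sigma_i}=1$ and
$\av{f^2}=\Gamma_A^{-1}$. Expand it in the orthonormal monomials
$\prod_{l\in C}\sigma_l$, $C\subseteq A\cup\{i\}$. The expansion consists of
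$\sigma_i$ and of terms with $C\cap A\ne\emptyset$, whose squared coefficients
add up to $\Gamma_A^{-1}-1$.

Let $f_B$ be the average of $f$ over the bits in $A\setminus B$. Each of the
latter terms survives in $f_B$ with probability at most $s$. Hence the average of
$\av{f_B^2}$ over $B$ is at most $1+s(\Gamma_A^{-1}-1)$. Moreover, $f_B$ is a
function of $Z_B+b_ix_i$, so that
\[
1=\av{f_B\sigma_i}^2=\av{f_B\mu_B}^2\le\av{f_B^2}\Gamma_B .
\]
The claim follows from the convexity of $u\mapsto1/u$.
\end{proof}

The constant $\pi/2$ comes from the next estimate, in which the shift $b_i$ is
placed in each of $k$ independent parts of the sum in turn. Put
$\beta_k=\sqrt{2k/\pi}+4$.

\begin{lemma}\label{split}
For every partition $A_1,\ldots,A_k$ of $\{1,\ldots,N\}\setminus\{i\}$, with empty
parts allowed,
\[
\sum_{j=1}^k\Gamma_{A_j}^{-1/2}\le\frac{\beta_k}{\rho_i}+k^{5/2}.
\]
\end{lemma}

\begin{proof}
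Let $P_j^-$ and $P_j^+$ be the laws of $Z_{A_j}$ and $Z_{A_j}+b_i$, and let
$Q_j=(P_j^-+P_j^+)/2$. Regarding $\mu_j=\mu_{A_j}$ as a function on the support of
$Q_j$, we have
\[
P_j^{\pm}=(1\pm\mu_j)Q_j .
\]
The involution $z\mapsto b_i+\sum_{l\in A_j}b_l-z$ interchanges $P_j^+$ and
$P_j^-$, because complementing all the bits preserves their law. So under $Q_j$
the variable $\mu_j$ is symmetric about zero, with variance
$\Gamma_j=\Gamma_{A_j}$.

Put $Z=\sum_jZ_{A_j}$. The advantage $\rho_i$ is the total variation distance
between the laws of $Z$ and $Z+b_i$. Hence there is a function $g$ on the group,
with $|g|\le1$, such that
\[
2\rho_i=\av{g(Z+b_i)-g(Z)}.
\]
Let $\mathcal{J}=\{j:\Gamma_j\le k^{-3}\}$. Let $U_1,\ldots,U_k$ be independent,
where $U_j$ has law $Q_j$ for $j\in\mathcal{J}$ and law $P_j^-$ otherwise. Denote
expectation over them by $\av{\cdot}_*$, and evaluate $g$ at $\sum_jU_j$ and
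$\mu_j$ at $U_j$. For any $j\in\mathcal{J}$, assigning the shift $b_i$ to part $j$
gives
\[
\rho_i=\av{g\,\mu_j\Pi_j}_*,\qquad
\Pi_j=\prod_{l\in\mathcal{J}\setminus\{j\}}(1-\mu_l).
\]
By independence,
\[
\av{(\Pi_j-1)^2}_*=\prod_{l\in\mathcal{J}\setminus\{j\}}(1+\Gamma_l)-1
\le e^{1/k^2}-1\le\frac2{k^2}.
\]
The Cauchy--Schwarz inequality thus gives
$\rho_i\le\av{g\mu_j}_*+\sqrt{2\Gamma_j}/k$. Divide by $\sqrt{\Gamma_j}$ and sum
over $j\in\mathcal{J}$:
\[
\rho_i\sum_{j\in\mathcal{J}}\Gamma_j^{-1/2}\le
\av{\,\Big|\sum_{j\in\mathcal{J}}\frac{\mu_j}{\sqrt{\Gamma_j}}\Big|\,}_*+\sqrt2 .
\]
The sum on the right has at most $k$ independent symmetric terms of unit variance.
By Appendix C, its mean absolute value is at most $\sqrt{2k/\pi}+5/\pi$. The right
side is therefore at most $\beta_k$. Finally, each $j\notin\mathcal{J}$ has
$\Gamma_j^{-1/2}<k^{3/2}$.
\end{proof}

We now combine the two lemmas. Fix $k\ge2$ and let
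$\xi=\Gamma_{A(1/k)}^{-1/2}\ge1$. Partition the indices other than $i$ according
to which of the $k$ equal subintervals of $[0,1]$ contains their label. Every part
is distributed as $A(1/k)$, so Lemma \ref{split} gives
\[
\overline{\xi}\le\frac{\beta_k}{k\rho_i}+k^{3/2}.
\]
Given $A(1/k)$, the set $A(s/k)$ is a thinning of it with retention probability
$s$. Keeping only $t\le1/k$ in \eqref{area} and using Lemma \ref{thin},
\[
J_i\ge\frac1{2k}\,\overline{\int_0^1\frac{ds}{1+s(\xi^2-1)}}
=\frac1k\,\overline{F(\xi)},\qquad F(\xi)=\frac{\ln\xi}{\xi^2-1},\quad F(1)=\frac12 .
\]
The function $F$ is the product of $1/(\xi+1)$ and
$\int_0^\infty[(u+\xi)(u+1)]^{-1}du$. Both factors are positive, decreasing and
convex, and hence so is $F$. Jensen's inequality now gives
\begin{equation}\label{perbit}
H(S)\ge\sum_i\Phi_k(\rho_i),\qquad
\Phi_k(r)=\frac1kF\left(\frac{\beta_k}{kr}+k^{3/2}\right),\quad\Phi_k(0)=0 .
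\end{equation}
The function $\Phi_k$ is increasing on $[0,1]$, and
$\Phi_k(r)=(k/\beta_k^2+o(1))\,r^2\ln(1/r)$ as $r\downarrow0$. Also,
$k/\beta_k^2\to\pi/2$ as $k\to\infty$.

It remains to pass from the individual advantages to their average. Given
$0<C<\pi/2$, choose $k$ with $k/\beta_k^2>C$. Choose $0<r_0\le e^{-3/2}$ such that
\[
\Phi_k(r)\ge\varphi(r):=Cr^2\ln(1/r)\qquad\mbox{for }0\le r\le r_0 .
\]
On this interval $\varphi$ is increasing and convex. Let $\ell$ be its tangent
line at a point $\rho\in(0,r_0)$. Then $\ell\le\Phi_k$ on $[0,r_0]$. On $[r_0,1]$
we have
\[
\ell\le\varphi(\rho)+\varphi'(\rho)\le\Phi_k(r_0)\le\Phi_k ,
\]
provided that $\rho$ is below a threshold that depends only on $C$. For such
$\rho$, \eqref{perbit} gives
\[
\frac{H(S)}N\ge\ell\Big(\frac1N\sum_i\rho_i\Big)
\]
for every $N$, every group and all weights. The line $\ell$ is increasing and
$\ell(\rho)=\varphi(\rho)$. Together with \eqref{count}, this shows that
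$\RH((1-\rho)/2)\ge C\rho^2\ln(1/\rho)$ for all sufficiently small $\rho$. Since
$C<\pi/2$ was arbitrary, Theorem \ref{t3} is proved.

\section*{Appendix}

\subsection*{A. The Three Inequalities in (\ref{facts})}

The expansion
\[
h(y)=\ln2-\sum_{k\ge1}\frac{[1-4y(1-y)]^k}{2k(2k-1)}
\]
shows that $h(y)$ is a concave function of $y(1-y)$. Since
$H(x_i|S)=\av{h(y_i)}$ and $v_i=\av{y_i(1-y_i)}$, the first inequality follows
from Jensen's inequality.

For the second, define
\[
W(y)=\frac{h(y)}{y(1-y)}+\ln[y(1-y)]
=\frac{y\ln(1/y)}{1-y}+\frac{(1-y)\ln(1/(1-y))}{y}.
\]
We use the representation
\begin{equation}\label{rep}
\frac{\ln(1/y)}{1-y}=\int_0^\infty\frac{du}{(u+y)(u+1)} .
\end{equation}
As $y/(u+y)$ is concave in $y$, the function $W$ is concave. It is symmetric about
$1/2$, and therefore nondecreasing on $(0,1/2]$. The second inequality is the
statement $W(\epsilon(v))\le W(p)$.

Finally, $c=\int_0^\infty[(u+p)(u+q)]^{-1}du$, and $G$ is the sum of the values of
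\eqref{rep} at $y=p$ and $y=q$. Hence
\[
G-c=\int_0^\infty\frac{u\,du}{(u+1)(u+p)(u+q)}>0 .
\]

\subsection*{B. Proof of (\ref{sparse})}

We have $h(y)/y=-\ln[y(1-y)]+\omega(y)$, where
\[
\omega(y)=\frac{1-2y}{y}\ln\frac1{1-y}=1-\sum_{k\ge1}\frac{k+2}{k(k+1)}\,y^k .
\]
The series shows that $0<-\omega'(y)\le3/(2q)$ for $0<y\le p$. With
$\epsilon=\epsilon(v)$, it follows that
\[
\frac{h(\epsilon)}{\epsilon}-\Lambda=\ln\frac{pq}v+\omega(\epsilon)-\omega(p)
\le c\,\delta(v)+\frac{3(p-\epsilon)}{2q}.
\]
On the other hand,
\[
\delta(v)\ge1-\frac v{pq}=\frac{(p-\epsilon)(q-\epsilon)}{pq}
\ge\frac{(p-\epsilon)(q-p)}{pq}.
\]
So \eqref{sparse} holds whenever $c+3p/[2(q-p)]\le\Lambda$. Using
$\Lambda=\ln(q/p)+p^{-1}\ln(1/q)$, this condition becomes
\[
2p\ln\frac qp+\frac{3p}2\le\omega(p).
\]
The right side decreases with $p$. The left side increases on $(0,1/7]$, because
$\ln(q/p)>1/q$ there. At $p=1/7$ the two sides are
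\[
\frac{2\ln6+3/2}{7}<0.73\qquad\mbox{and}\qquad5\ln\frac76>0.77 .
\]
The condition therefore holds for all $p\le1/7$.

\subsection*{C. The Mean Absolute Value of a Symmetric Sum}

Let $Y$ be a sum of at most $k$ independent symmetric random variables of unit
variance, and let $\phi$ be its characteristic function. We use the standard
formula
\[
\av{|Y|}=\frac2\pi\int_0^\infty\frac{1-\phi(u)}{u^2}\,du ,
\]
familiar from the study of Khintchine's inequality \cite{Haagerup}. Each summand
has a real characteristic function that is at least $1-u^2/2$. For $0\le u\le1$
and $z=u^2/2$, the inequality $(1-z)e^z\ge1-z^2$ gives
\[
\phi(u)\ge(1-z)^k\ge e^{-kz}(1-kz^2)\ge e^{-kz}-z .
\]
For $u>1$ we use $1-\phi(u)\le2$. Altogether,
\[
\av{|Y|}\le\frac2\pi\int_0^\infty\frac{1-e^{-ku^2/2}}{u^2}\,du+\frac1\pi+\frac4\pi
=\sqrt{\frac{2k}\pi}+\frac5\pi .
\]

\end{document}
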